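# A Short Proof of Asymptotic Normality for Functional Principal Component Regression

Claude

*Autonomous unpublished manuscript*

The regularized-regression form of functional principal component regression estimates a vector of spline coefficients by penalized regression on leading sample principal components. Reiss and Ogden (2007) used theory for the eigenvectors of random matrices to show that this estimate is asymptotically normal. Their setting has a fixed spline basis, iid signals with finite fourth moments, independent iid errors with finite variance, and a penalty parameter of order $o_p(n^{1/2})$. The true coefficient vector lies in the span of the leading population eigenvectors, whose eigenvalues must be separated from the rest. This article proves their theorem using only the spectral theorem, the central limit theorem, and Slutsky's theorem. Dividing a step function by a linear factor gives an exact formula for the estimation error, so no eigenvector is expanded and no remainder has to be bounded. The proof gives the limiting variance explicitly and allows ties among the retained eigenvalues.

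KEY WORDS: Divided difference; Functional linear model; Matrix function; Roughness penalty; Signal regression.

## 1. INTRODUCTION

Suppose that $n$ scalar responses form a vector $y$ and that the corresponding signals, each observed at $N$ sites, form the rows of a column-centered matrix $X$. Given an $N\times K$ spline basis matrix $B$ and a penalty matrix $P$ with $K$ columns, one may estimate the coefficient function $\omega=B\beta$ by minimizing

$$\|y-\alpha 1-XB\beta\|^2+\lambda\|P\beta\|^2. \tag{1}$$

The method $\mathrm{FPCR}_R$ of Reiss and Ogden (2007) minimizes (1) over those $\beta$ that lie in the span of the first $A$ principal component loadings of $XB$. Their main asymptotic result, Theorem 1 of that article, says that the normalized error converges in distribution to a sum of two normal vectors. One reflects the noise in the responses, and the other the randomness of the loadings. The second is the source of the difficulty.

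There are two standard ways to handle such a term. The first derives the limiting distribution of the sample eigenvectors (Anderson 1963; Dauxois, Pousse, and Romain 1982) and carries it through the regression. The second expands an eigenprojection, or another function of the sample covariance matrix, by analytic perturbation theory (Kato 1966; Tyler 1981; Cupidon, Gilliam, Eubank, and Ruymgaart 2007).

This article gives a proof that needs neither. A single elementary identity is used three times. First, it shows that the retained components are, with probability tending to 1, those whose variance exceeds a fixed threshold. Second, it gives an exact expression for the error. Third, it shows that the random matrices in that expression converge. The identity is classical, and the limit theorem is due to Reiss and Ogden. Our contribution is the short passage from one to the other.

Section 2 describes the estimate and the identity, and Section 3 states the theorem. Section 4 compares the argument with earlier ones, and Section 5 discusses the hypotheses. The complete proof is in the Appendix.

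## 2. BUILDING BLOCKS

### 2.1 The Model and the Estimate

We work in the model of Reiss and Ogden (2007, sec. 6), with $N$, $K$, $B$, $P$, and $1\le A\le K$ fixed. The rows $x_i^{*T}$ of the uncentered signal matrix $X^*$ are iid, with mean 0 and finite fourth moments. The responses are

$$y=\alpha1+X^*B\beta+\varepsilon,$$

where the $\varepsilon_i$ are iid with mean 0 and variance $\sigma^2<\infty$ and are independent of $X^*$. The penalty parameter $\lambda_n\ge0$ may depend on the data in any way.

Put $X=(I-n^{-1}11^T)X^*$ and $z_i=B^Tx_i^*$. Suppressing the dependence on $n$, define

$$
\begin{aligned}
S&=n^{-1}B^TX^TXB=n^{-1}\sum_{i=1}^n z_iz_i^T-\bar z\bar z^T,\\
g&=n^{-1}B^TX^T\varepsilon=n^{-1}\sum_{i=1}^n z_i\varepsilon_i-\bar z\bar\varepsilon,\\
R&=n^{-1}\lambda_nP^TP.
\end{aligned}\tag{2}
$$

Let the columns of $V_A$ be orthonormal eigenvectors of $S$ for its $A$ largest eigenvalues, selected by any rule that depends only on the signals. Because $X^T1=0$ and $X^TX^*=X^TX$, we have $n^{-1}B^TX^Ty=S\beta+g$. The $\mathrm{FPCR}_R$ estimate of $\beta$ is therefore

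$$\hat\beta_n=V_A\{V_A^T(S+R)V_A\}^{-1}V_A^T(S\beta+g), \tag{3}$$

and the estimate of $\omega$ is $B\hat\beta_n$. If the inverse in (3) does not exist, we set $\hat\beta_n=0$. Under the hypotheses of Theorem 1, the probability of this event tends to 0.

### 2.2 Functions of a Symmetric Matrix

Let $\Sigma=E(z_1z_1^T)$ have eigenvalues $\xi_1\ge\cdots\ge\xi_K\ge0$ and corresponding orthonormal eigenvectors $v_1,\dots,v_K$.

For a symmetric matrix with spectral decomposition $M=\sum_kd_ku_ku_k^T$ and any $f:\mathbb R\to\mathbb R$, write $f(M)=\sum_kf(d_k)u_ku_k^T$. This matrix does not depend on the choice of eigenvectors. Sums and products of functions correspond to sums and products of matrices, and $\|f(M)v\|\le\sup|f|\,\|v\|$. For $j=1,\dots,K$, define the divided difference

$$f_j(t)=\frac{f(t)-f(\xi_j)}{t-\xi_j}\quad(t\ne\xi_j),\qquad f_j(\xi_j)=0.$$

**Proposition 1.** For every $f:\mathbb R\to\mathbb R$, every symmetric $K\times K$ matrix $M$, and $j=1,\dots,K$,

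$$\{f(M)-f(\Sigma)\}v_j=f_j(M)(M-\Sigma)v_j. \tag{4}$$

If $f$ is bounded and is differentiable at $\xi_1,\dots,\xi_K$, then $f(M)\to f(\Sigma)$ as $M\to\Sigma$.

Equation (4) is one column of the divided-difference formula associated with Daleckii and Krein and with Birman and Solomyak (see Bhatia 1997, chap. V; Birman and Solomyak 2003). The continuity statement is also well known. Both are proved from scratch in Section A.1.

## 3. ASYMPTOTIC NORMALITY OF $\mathrm{FPCR}_R$

Write $V_A^*=(v_1,\dots,v_A)$ and $\Xi_A=\operatorname{diag}(\xi_1,\dots,\xi_A)$. With the convention $\xi_{K+1}=0$, our only condition on the eigenvalues is

$$\xi_A>\xi_{A+1}. \tag{5}$$

Reiss and Ogden take the leading $A$ eigenvalues to be distinct and positive, and form $V_A^*$ from their eigenvectors. Condition (5) is implicit there, since otherwise the span of $V_A^*$ is not determined. Section 5.1 shows that the theorem would be false without it.

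**Theorem 1.** In the model of Section 2.1, assume (5), and let $\beta=V_A^*\zeta$ with $\zeta=(\zeta_1,\dots,\zeta_A)^T$. If $\lambda_n=o_p(n^{1/2})$, then

$$n^{1/2}(\hat\beta_n-\beta)\xrightarrow{d}Z_1+Z_2,$$

where $Z_1\sim N_K(0,\sigma^2V_A^*\Xi_A^{-1}V_A^{*T})$ and $Z_2\sim N_K(0,W)$ are independent. The matrix $W$ is free of $\sigma^2$. Specifically, $W=E(ww^T)$, where

$$w=\sum_{j=1}^A\sum_{k=A+1}^K\frac{\zeta_j\,(v_j^Tz_1)(v_k^Tz_1)}{\xi_j-\xi_k}\,v_k. \tag{6}$$

The two terms occupy complementary subspaces: $Z_1$ lies in the span of $V_A^*$, and $Z_2$ is orthogonal to it. Only differences between a retained and a discarded eigenvalue appear in (6), which explains why ties within either group do no harm. When $A=K$, the sum is empty and $W=0$.

## 4. COMPARISON OF PROOFS

### 4.1 Expansion of Eigenvectors

Reiss and Ogden describe their proof as resting on results for the eigenvalues and eigenvectors of random matrices. The details are in an online supplement that we have not seen, so our comparison is with the method they describe.

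A recent instance of that method, for a more general model with Hilbert-space-valued predictors, is given by Li, Hoch, and Kosorok (2025, thms. 9, 10, and 16). They assume simple leading eigenvalues and align the signs of the sample eigenvectors. They then prove consistency of the eigenpairs, derive a joint linear expansion for them, and pass to the regression estimate. None of these intermediate results is needed here. Indeed, under (5) the individual columns of $V_A$ need not converge.

### 4.2 The Delta Method

One can instead regard (3) as a smooth function of $(S,g,R)$ and apply the delta method. This is brief once differentiability of the eigenprojection is granted, but that fact contains the difficulty. It is usually established by a contour integral, a resolvent expansion, and a bound on the remainder (Kato 1966). Ruymgaart, Wang, Wei, and Yu (2011) applied expansions of this kind to functional regression.

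In (4), the factor $f_j(M)$ is evaluated at the perturbed matrix, so there is no remainder. Slutsky's theorem requires only that this factor converge, and that follows by applying (4) again with $f_j$ in place of $f$.

### 4.3 Exact Identities

The closest earlier arguments use the relation $(d-\xi_j)u^Tv_j=u^T(S-\Sigma)v_j$, valid for any eigenpair $(d,u)$ of $S$. This relation underlies the bounds of Davis and Kahan (1970), the eigenfunction calculations of Hall and Horowitz (2007), and the projector calculus of Reiß and Wahl (2020). The last of these also obtained a limit law for the excess reconstruction error. For $\lambda_n=0$, our starting equation (A.2) is the usual decomposition of the principal component regression estimate into projected signal and noise; see Wahl (2018, eq. 2.1).

To reach Theorem 1 from this relation directly, one must also locate the sample eigenvalues, prove convergence of the truncated inverse of $S$, and control weighted sums over the discarded eigenvectors. Writing everything in terms of thresholded functions of $S$ makes all three tasks instances of Proposition 1. No separate eigenvalue inequality or subspace perturbation bound is used.

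## 5. DISCUSSION

### 5.1 The Eigenvalue Gap Cannot Be Dropped

Suppose that $A<K$ and $\xi_A=\xi_{A+1}$. Since $\sum_{j=1}^K\|V_A^Tv_j\|^2=A$,

$$\sum_{j=1}^{A+1}\|(I-V_AV_A^T)v_j\|^2=A+1-\sum_{j=1}^{A+1}\|V_A^Tv_j\|^2\ge1.$$

Hence for some $j\le A+1$, the distance from $v_j$ to the span of $V_A$ does not tend to 0 in probability. That span contains $\hat\beta_n$ and does not depend on $\beta$, so the estimate is inconsistent when $\beta=v_j$. Yet this $\beta$ has the form $V_A^*\zeta$, after exchanging the labels of $v_A$ and $v_{A+1}$ if necessary. Thus the theorem fails for every signal distribution with such a tie.

### 5.2 Heavier Penalties

Keep the other hypotheses of Theorem 1, but suppose that $n^{-1/2}\lambda_n\to\lambda_0$ in probability for a constant $\lambda_0<\infty$. Then $R$ still tends to 0, while $n^{1/2}R\to\lambda_0P^TP$. The exact formula (A.3) gives the limit

$$Z_1+Z_2-\lambda_0V_A^*\Xi_A^{-1}V_A^{*T}P^TP\beta.$$

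The shift is analogous to the asymptotic bias of ridge regression (Knight and Fu 2000).

### 5.3 Scope

As in the original theorem, $K$ and $A$ are fixed. Reiss and Ogden's further results on choosing $\lambda_n$ and $A$ from the data, their Theorems 2 and 3, are neither used nor reproved here.

## APPENDIX: PROOFS

### A.1 Proof of Proposition 1

For all real $t$, we have $f(t)-f(\xi_j)=f_j(t)(t-\xi_j)$. Substitute $M$ for $t$ and apply both sides to $v_j$. Since $f(\xi_j)v_j=f(\Sigma)v_j$ and $\xi_jv_j=\Sigma v_j$, this gives (4).

Under the additional hypotheses, each $f_j$ is bounded: near $\xi_j$ because $f$ is differentiable there, and elsewhere because $f$ is bounded. The right side of (4) therefore tends to 0 as $M\to\Sigma$. Since the $v_j$ form a basis, $f(M)\to f(\Sigma)$. ∎

### A.2 Proof of Theorem 1

*Sample moments.* The pairs $(z_i\varepsilon_i,\;z_iz_i^T-\Sigma)$ are iid with mean 0 and finite second moments. Their two members are uncorrelated, because $\varepsilon_i$ has mean 0 and is independent of $z_i$. The centering terms $\bar z\bar\varepsilon$ and $\bar z\bar z^T$ in (2) are $O_p(n^{-1})$. The central limit theorem thus gives

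$$n^{1/2}(g,\;S-\Sigma)\xrightarrow{d}(\gamma,\Gamma), \tag{A.1}$$

where $\gamma\sim N_K(0,\sigma^2\Sigma)$, and $\Gamma$ is an independent mean-0 normal matrix whose entries have the same covariances as those of $z_1z_1^T$. In particular, $S\to\Sigma$ in probability.

*Thresholding.* Fix $c$ with $\xi_{A+1}<c<\xi_A$, so that $c>0$. Define $\phi$ and $h$ by the first two columns below. The third column gives the divided differences of $\phi$ for $j\le A$.

$$
\begin{array}{c|ccc}
 & \phi(t) & h(t) & \phi_j(t)\\ \hline
t>c & 1 & 1/t & 0\\
t\le c & 0 & 0 & 1/(\xi_j-t)
\end{array}
$$

These functions are bounded, and they are differentiable except at $c$, which is not an eigenvalue of $\Sigma$. By Proposition 1, $\phi(S)$, $h(S)$, and $\phi_j(S)$ converge in probability to $\phi(\Sigma)$, $h(\Sigma)$, and $\phi_j(\Sigma)$.

The integer $\operatorname{tr}\phi(S)$ counts the eigenvalues of $S$ above $c$. It converges in probability to $\operatorname{tr}\phi(\Sigma)=A$, and so equals $A$ with probability tending to 1. It suffices to work on this event.

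*The exact error.* On this event, $D=V_A^TSV_A$ is the diagonal matrix of the eigenvalues above $c$, and

$$h(S)=V_AD^{-1}V_A^T,\qquad h(S)S=\phi(S)=V_AV_A^T.$$

Since $R$ is positive semidefinite, the inverse in (3) exists. By (3), we have $\phi(S)\hat\beta_n=\hat\beta_n$ and $V_A^T(S+R)\hat\beta_n=V_A^T(S\beta+g)$. Multiplying the latter equation on the left by $V_AD^{-1}$ gives

$$\{I+h(S)R\}\hat\beta_n=\phi(S)\beta+h(S)g. \tag{A.2}$$

Subtract $\{I+h(S)R\}\beta$ from both sides. Because $\beta=\phi(\Sigma)\beta=\sum_{j\le A}\zeta_jv_j$, identity (4) yields

$$\{I+h(S)R\}(\hat\beta_n-\beta)=h(S)g+\sum_{j=1}^A\zeta_j\,\phi_j(S)(S-\Sigma)v_j-h(S)R\beta. \tag{A.3}$$

*The limit.* By hypothesis, $n^{1/2}R\to0$ in probability. Hence the matrix in braces tends to $I$ in probability, and the last term of (A.3) is $o_p(n^{-1/2})$. By (A.1) and Slutsky's theorem,

$$n^{1/2}(\hat\beta_n-\beta)\xrightarrow{d}\underbrace{h(\Sigma)\gamma}_{Z_1}+\underbrace{\sum_{j=1}^A\zeta_j\,\phi_j(\Sigma)\Gamma v_j}_{Z_2}.$$

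These are independent mean-0 normal vectors. The variance of $Z_1$ is $\sigma^2h(\Sigma)\Sigma h(\Sigma)=\sigma^2V_A^*\Xi_A^{-1}V_A^{*T}$. The variance of $Z_2$ is unchanged when $\Gamma$ is replaced by $z_1z_1^T-\Sigma$. Since $\phi_j(\Sigma)=\sum_{k>A}v_kv_k^T/(\xi_j-\xi_k)$ and $\phi_j(\Sigma)\Sigma v_j=0$, this replacement gives the vector $w$ in (6), whose distribution does not involve the errors. ∎
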